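# A Short Proof of the Oracle Inequality for Sparse Informative Relationship Multi-task Learning under Orthogonal Design

Claude

*Autonomous unpublished manuscript*

**Highlights**

- The main performance bound for MTSIRL, under orthogonal design and Gaussian noise, is proved by shifting the learned task covariance by a multiple of the identity.
- The constants and the probability are unchanged. The covariance subproblem is never solved or dualized.
- Explicit examples show which nearby statements are false.

## Abstract

Multi-task sparse informative relationship learning (MTSIRL) splits a weight matrix into a shared part, regularized through a learned task covariance, and a task-specific part. Its main theoretical result, Theorem 2 of Chang et al. (2024), is an oracle inequality for orthogonal designs and Gaussian noise. We give a short, self-contained proof, with the original constants and with the shared part measured in the Frobenius norm. The optimizer is compared with one competitor, whose covariance is the optimal one plus $sI$. The rest is Cauchy–Schwarz and a Chernoff bound. The inequality fails if the Frobenius norm is replaced by the spectral norm, if the errors are restricted to the supports of the comparison matrices, or if orthogonality is weakened to normalization. The prediction bound in Theorem 3 of the same paper follows as a corollary. The estimation and support-recovery claims of that theorem need additional hypotheses, which we supply.

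*Keywords:* Multi-task Learning, Relationship Learning, Oracle Inequality

## 1. Introduction

Multi-task learning fits several related prediction problems together [2]. When the relations among the tasks are unknown, one can encode them in a covariance matrix $\Omega$ and learn it along with the weights. Chang et al. [1] do this for the shared component $H$ of a decomposition $W=H+P$. Their MTSIRL estimator places an $\ell_1$ penalty on $\Omega$ and an exclusive Lasso penalty on $P$.

Their main result [1, Theorem 2] compares the prediction error of the estimator with that of any pair $(H,P)$. The obstacle to a routine proof is that the penalty on $H$ involves the inverse of a random matrix, which may be singular. In [1] the result is built on a lower bound for the optimal $\Omega$, obtained from a primal–dual construction [1, Theorem 1].

However, no information about the optimal $\Omega$ is needed. A competitor may choose its own covariance, and adding $sI$ to the optimal one pays for any change in $H$. Our contributions are as follows.

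- We prove [1, Theorem 2] under its orthogonality and Gaussian assumptions, for all $m\ge2$, $t>0$ and admissible regularization parameters. The complete argument is Lemma 1 and the proof of Theorem 1.
- We deduce the prediction bound of [1, Theorem 3]. We prove its other conclusions under an added cone condition and, for support recovery, a signal-strength condition. We also show that they are false as stated.
- The notation of [1] leaves room for interpretation. We state our reading in Section 4.1 and refute three alternatives in Section 5.

**Notations:** The columns of $A$ are $a_i$. We write $\|A\|_F$ for the Frobenius norm, $\|A\|_1=\sum_{j,k}|a_{jk}|$, and $\|A\|_{1,2}=(\sum_i\|a_i\|_1^2)^{1/2}$, so that $\|A\|_F\le\|A\|_{1,2}$. Also $\langle A,B\rangle=\operatorname{tr}(A^TB)$. The matrix $A_S$ keeps the entries of $A$ indexed by $S$ and is zero elsewhere. Vector norms without a subscript are Euclidean.

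## 2. Related work

### 2.1. Bounds for decomposition models

Chen et al. [3] and Gong et al. [4] prove oracle inequalities for two-component models with explicit norm penalties, following the Lasso analyses in [5, 6]. They compare objective values and bound the noise by a chi-square tail. The tuning level and the probability in [1] are those of [4]. The probabilistic step below is that standard argument, and we claim no novelty for it. These works have no learned covariance.

### 2.2. Penalties with a learned covariance

The covariance penalty of MTSIRL comes from Zhang and Yang [7]. It also appears in Bach et al. [8], and a variant appears in Ciliberto et al. [9]. Its minimum over $\Omega$ can be evaluated. The conjugate duality theory of Jalali et al. [10, Theorem 5 and example (11)] shows it to be a multiple of $\sum_i\|h_i\|$; see also [8, Section 3.2]. Combining this with [4] is the closest route to the theorem that we know in earlier work. The accepted manuscript of [1] prints no proof, and we have not seen a separate one.

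Our argument bypasses both this evaluation and the eigenvalue bound of [1]. It uses one scalar inequality, an instance of the classical subadditivity of the quadratic-over-linear function (cf. [11, Chapter 3]). Our contribution is to apply it along the shift $\Omega+sI$.

## 3. Methods

### 3.1. The estimator

There are $m$ tasks, with data $X_i\in\mathbb R^{d\times n}$ and $y_i\in\mathbb R^n$. The empirical risk is

$$\mathcal L(W)=\frac1{mn}\sum_{i=1}^m\|X_i^Tw_i-y_i\|^2 .$$

For $\Omega\succeq0$ with orthonormal eigenvectors $u_k$ and eigenvalues $\omega_k$, put

$$q(H,\Omega)=\operatorname{tr}(H\Omega^{-1}H^T)=\sum_{k=1}^m\frac{\|Hu_k\|^2}{\omega_k}.$$

As usual, $0/0=0$ and $x/0=\infty$ for $x>0$. Given $\lambda_1,\lambda_2,\lambda_3>0$, let $(\hat H,\hat P,\hat\Omega)$ be any solution of

$$\min_{H,\,P,\,\Omega\succeq0}\ \mathcal L(H+P)+\lambda_1q(H,\Omega)+\lambda_2\|P\|_{1,2}+\lambda_3\|\Omega\|_1 .\tag{1}$$

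This is problem (2) of [1] with $\Omega$ optimal. Section 6 treats existence and other conventions for optimality. Throughout,

$$\hat W=\hat H+\hat P,\qquad W=H+P,\qquad a=m\sqrt{m\lambda_1\lambda_3}.$$

### 3.2. Shifting the covariance

**Lemma 1.** *For all $H,P\in\mathbb R^{d\times m}$,*

$$\mathcal L(\hat W)+\lambda_2\|\hat P\|_{1,2}\le\mathcal L(W)+\lambda_2\|P\|_{1,2}+\frac{2a}{m}\|\hat H-H\|_F .\tag{2}$$

*Proof.* Put $D=H-\hat H$. If $D=0$, compare the optimizer with $(H,P,\hat\Omega)$. Otherwise compare it with $(H,P,\hat\Omega+sI)$, where $s>0$. For each eigenpair $(\omega_k,u_k)$ of $\hat\Omega$, Cauchy–Schwarz gives

$$\frac{\|\hat Hu_k+Du_k\|^2}{\omega_k+s}\le\frac{\|\hat Hu_k\|^2}{\omega_k}+\frac{\|Du_k\|^2}{s}.$$

If $\omega_k=0$, then $\hat Hu_k=0$ because the optimal value is finite, and the two sides are equal. Summing over $k$ gives

$$q(H,\hat\Omega+sI)\le q(\hat H,\hat\Omega)+\|D\|_F^2/s .$$

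Also $\|\hat\Omega+sI\|_1\le\|\hat\Omega\|_1+ms$. So the two covariance terms of (1) together increase by at most $\lambda_1\|D\|_F^2/s+\lambda_3ms$. For $s=\sqrt{\lambda_1/(m\lambda_3)}\,\|D\|_F$, this equals $2\sqrt{m\lambda_1\lambda_3}\,\|D\|_F=(2a/m)\|D\|_F$. ∎

## 4. Properties

### 4.1. Basic assumptions

As in [1, Section 4.1], the normalized data are orthogonal and the noise is Gaussian:

$$X_iX_i^T=I_d,\qquad y_i=f_i^*+\delta_i,\qquad f_i^*=X_i^Tw_i^* .\tag{3}$$

All entries of the $\delta_i$ are independent $N(0,\sigma^2)$ with $\sigma>0$, and $W^*=H^*+P^*$. The prediction error is

$$\mathcal E(W)=\frac1{mn}\sum_{i=1}^m\|X_i^Tw_i-f_i^*\|^2 .$$

The remainder terms of [1, Theorem 2] are written $\|\mathcal Q(\hat H-H)\|_2$ and $\|\mathcal Q_2(\hat P-P)\|_{1,2}$. By definition (14) there, $\mathcal Q(A)$ selects the nonzero entries of $A$, which leaves the norm of $A$ unchanged. We read $\|\cdot\|_2$ as the Euclidean norm of the entries. The two terms are therefore $\|\hat H-H\|_F$ and $\|\hat P-P\|_{1,2}$.

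### 4.2. Theoretical analysis

**Theorem 1** (Theorem 2 of [1])**.** *Assume (3). Let $m\ge2$ and $t>0$, and suppose that*

$$a\ge\alpha,\qquad\lambda_2\ge\alpha,\qquad\text{where }\ \alpha=\frac{2\sigma}{mn}\sqrt{dm+t}.$$

*Then, with probability at least $1-\exp\big(-\tfrac12\big(t-dm\log(1+\tfrac t{dm})\big)\big)$, all $H,P\in\mathbb R^{d\times m}$ satisfy*

$$\mathcal E(\hat H+\hat P)\le\mathcal E(H+P)+2m\sqrt{m\lambda_1\lambda_3}\,\|\hat H-H\|_F+2\lambda_2\|\hat P-P\|_{1,2}.\tag{4}$$

*Proof.* Let $Z=\frac2{mn}[X_1\delta_1,\dots,X_m\delta_m]$ and $N=dm$. By (3), the variable $V=(mn/2\sigma)^2\|Z\|_F^2$ is chi-square with $N$ degrees of freedom. Markov's inequality for $e^{\theta V}$, with $\theta=t/(2(N+t))$, gives

$$\Pr(\|Z\|_F>\alpha)=\Pr(V>N+t)\le e^{-\theta(N+t)}(1-2\theta)^{-N/2}=e^{-t/2}(1+t/N)^{N/2}.$$

This is the stated failure probability, so assume $\|Z\|_F\le\alpha$. Expanding the squares shows that $\mathcal E(W)-\mathcal L(W)-\langle Z,W\rangle$ does not depend on $W$. Hence Lemma 1, the triangle inequality and Cauchy–Schwarz give

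$$\begin{aligned}
\mathcal E(\hat W)-\mathcal E(W)&=\mathcal L(\hat W)-\mathcal L(W)+\langle Z,\hat H-H\rangle+\langle Z,\hat P-P\rangle\\
&\le\Big(\frac{2a}m+\alpha\Big)\|\hat H-H\|_F+(\lambda_2+\alpha)\|\hat P-P\|_{1,2}.
\end{aligned}$$

Since $m\ge2$ and $\alpha\le\min(a,\lambda_2)$, the two coefficients are at most $2a$ and $2\lambda_2$. ∎

This completes the proof of the main theorem. We turn to its consequence, [1, Theorem 3], which uses a restricted eigenvalue assumption.

That assumption must refer to fixed supports. If the supports vary with the test matrices $\Gamma_H,\Gamma_P$, the choice $\Gamma_P=-\Gamma_H$ makes its constants zero, and it never holds. So let $S_1,S_2$ be the supports of $H^*,P^*$, with $1\le|S_1|\le r$ and $1\le|S_2|\le c$. For $\beta_1,\beta_2>0$, let $\mathcal C$ be the cone of pairs satisfying

$$\|(\Gamma_H)_{S_1^c}\|_F\le\beta_1\|(\Gamma_H)_{S_1}\|_F,\qquad\|(\Gamma_P)_{S_2^c}\|_{1,2}\le\beta_2\|(\Gamma_P)_{S_2}\|_{1,2}.$$

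Under (3), Assumption 1 of [1] says that the largest constants $k_1,k_2$ satisfying

$$\frac{\|\Gamma_H+\Gamma_P\|_F}{\sqrt{mn}}\ge\max\big\{k_1\|(\Gamma_H)_{S_1}\|_F,\ k_2\|(\Gamma_P)_{S_2}\|_F\big\}\quad\text{on }\mathcal C\tag{5}$$

are positive. (Excluding zero components, as [1] does, gives the same constants by continuity.) Put

$$B=\frac{2a}{k_1}+\frac{2\lambda_2\sqrt c}{k_2},\qquad b_1=\frac{(1+\beta_1)B}{k_1},\qquad b_2=\frac{(1+\beta_2)\sqrt c\,B}{k_2}.$$

**Corollary 1.** *Assume the hypotheses of Theorem 1 and $k_1,k_2>0$. On the event in (4), the following hold.*

1. *$\mathcal E(\hat W)\le4mn\,a^2\le B^2$.*
2. *If $(\hat H-H^*,\hat P-P^*)\in\mathcal C$, then $\|\hat H-H^*\|_F\le b_1$ and $\|\hat P-P^*\|_{1,2}\le b_2$.*
3. *Suppose further that the nonzero entries of $H^*$ and $P^*$ exceed $2b_1$ and $2b_2$, respectively, in absolute value. Then $S_1=\{(j,i):|\hat H_{ji}|>b_1\}$ and $S_2=\{(j,i):|\hat P_{ji}|>b_2\}$.*

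*Proof.* Take $(H,P)=(W^*-\hat P,\hat P)$ in (4). By (3),

$$\mathcal E(\hat W)\le2a\|\hat W-W^*\|_F=2a\sqrt{mn\,\mathcal E(\hat W)},$$

so $\mathcal E(\hat W)\le4mn\,a^2$. The pair $(H^*,0)$ in (5) gives $k_1\le(mn)^{-1/2}$, and part 1 follows.

For part 2, apply (5) to the error pair. The left side is $\sqrt{\mathcal E(\hat W)}\le B$. Now use the cone inequalities and $\|A_{S_2}\|_{1,2}\le\sqrt c\,\|A_{S_2}\|_F$.

Part 3 holds because the entrywise errors are then at most $b_1$ and $b_2$. ∎

Part 1 contains inequality (21) of [1]. Parts 2 and 3 give its (22)–(25) under hypotheses absent from [1]. Section 5.4 shows that those claims cannot be proved as stated.

## 5. Examples and Analysis

This section is not needed for the proofs above. In every example, $m\ge3$, $t=dm$ and $a=\lambda_2=\alpha$. The permitted failure probability is then $\varepsilon=e^{-dm(1-\log2)/2}$, which tends to zero as $d\to\infty$.

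Apply Lemma 1 with $(H,P)=(\hat W,0)$, and then with $(H,P)=(\hat H+\eta D,\hat P)$ for arbitrary $D$ and $\eta\downarrow0$. Since $2a/m<\lambda_2$, we obtain

$$\hat P=0,\qquad\|\nabla\mathcal L(\hat H)\|_F\le2\alpha/m .\tag{6}$$

When $n=d$ and $X_i=I_d$, the second bound reads

$$\|\hat H-Y\|_F\le2\sigma\sqrt{2d/m},\qquad Y=[y_1,\dots,y_m].\tag{7}$$

### 5.1. Restriction to the supports of the comparison matrices

Suppose the errors in (4) were restricted to the supports of $H$ and $P$, in the manner of [4]. Take $X_i=I_d$ and $W^*=H=P=0$. The inequality would force $\hat H=0$, so (7) would give $\|Y\|_F^2/(\sigma^2d)\le8/m$. For fixed $m$ and $d\to\infty$, the left side tends in probability to $m>8/m$. This version therefore fails with probability tending to one.

### 5.2. The spectral norm

Take the same data with $n=d=m\to\infty$, so that $\alpha=2\sqrt2\,\sigma/m$. By (7), $\mathcal E(\hat W)=\|\hat H\|_F^2/m^2\to\sigma^2$ in probability. On the other hand,

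$$\mathbb E\|Y\|_{\rm op}^4\le\mathbb E\|Y^TY\|_F^2=\sigma^4(2m^3+m^2).$$

With (7), this gives $2\alpha\|\hat H\|_{\rm op}\to0$ in probability. So (4) fails with probability tending to one if $\|\hat H-H\|_F$ is replaced by the spectral norm.

### 5.3. Normalization without orthogonality

Fix $m$, and take $n=1$ and $W^*=H=P=0$. Let every $X_i$ be the all-ones vector $\mathbf 1\in\mathbb R^d$, so each row has norm one.

Projecting the columns of $\hat H$ onto $\mathbf 1$ preserves $\mathcal L$, and it strictly lowers $q$ unless it leaves $\hat H$ unchanged. Hence $\hat H=\mathbf 1v^T/d$, where $v\in\mathbb R^m$ is the vector of fitted values.

Write $y\in\mathbb R^m$ for the responses. By (6), $\|v-y\|\le\alpha/\sqrt d\le\sigma\sqrt{2m}$. Inequality (4) says $\|v\|^2/m\le2\alpha\|v\|/\sqrt d$, that is, $\|v\|\le4\sigma\sqrt{2m}$. It therefore fails whenever $\|y\|>5\sigma\sqrt{2m}$. This event has a positive probability independent of $d$, which exceeds $\varepsilon$ for large $d$.

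### 5.4. Estimation and support recovery

Take $X_i=I_d$, $r=c=1$ and $\beta_1=\beta_2=\frac12$. Let the only nonzero entries of $H^*$ and $P^*$ be $H^*_{11}=P^*_{12}=M$. For a pair in $\mathcal C$, put $g=|(\Gamma_H)_{11}|$ and $p=|(\Gamma_P)_{12}|$. Then

$$\|\Gamma_H+\Gamma_P\|_F\ge\max(g-p/2,\ p-g/2)\ge\tfrac12\max(g,p).$$

So $k_1,k_2>0$, and $b_1,b_2$ do not depend on $M$.

However, $\hat P=0$ by (6). For $M>b_2$, the bound $\|\hat P-P^*\|_{1,2}\le b_2$ always fails, and thresholding $\hat P$ returns the empty set. By (7), we also have $\|\hat H-H^*\|_F\ge|\hat H_{12}|\to\infty$ as $M\to\infty$. Thus the estimation and support claims of [1, Theorem 3] are false without further hypotheses.

## 6. Discussion

**Existence.** The function $q(H,\Omega)=\sup_{s>0}q(H,\Omega+sI)$ is lower semicontinuous, and $\|H\|_F^2\le\|\Omega\|_1\,q(H,\Omega)$. So the objective in (1) has compact sublevel sets and attains its minimum.

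**Other conventions for optimality.** Theorem 1 uses optimality only through (2), which also holds in the following two settings.

- Suppose $\hat\Omega\succ0$ is optimal for fixed $\hat H$, and $(\hat H,\hat P)$ is optimal for fixed $\hat\Omega$, as at a fixed point of the alternating algorithm in [1]. Differentiating along $\hat\Omega+sI$ at $s=0^+$ gives $\lambda_1\|\hat H\hat\Omega^{-1}\|_F^2\le m\lambda_3$. So the gradient $G=2\lambda_1\hat H\hat\Omega^{-1}$ of $\lambda_1q(\cdot,\hat\Omega)$ satisfies $\|G\|_F\le2a/m$. By first-order optimality, $(\hat H,\hat P)$ minimizes the convex function $\mathcal L(H+P)+\langle G,H\rangle+\lambda_2\|P\|_{1,2}$. This gives (2).
- Suppose $\Omega^{-1}$ in (1) is the pseudoinverse, with no range condition on $H$. Then $\Omega=0$ and $P=0$ make every penalty vanish. So $\hat W$ minimizes $\mathcal L$ and $\hat P=0$, and (2) is immediate.

**Other designs and penalties.** For arbitrary fixed designs, including $n<d$, Theorem 1 holds with $\alpha$ replaced by $\rho\alpha$, where $\rho=\max_i\|X_i\|_{\rm op}$. Indeed, $\|X_i\delta_i\|\le\rho\|\Pi_i\delta_i\|$, where the projection $\Pi_i$ onto the row space of $X_i$ has rank at most $d$.

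The covariance penalty enters only through $\|\Omega+sI\|_1\le\|\Omega\|_1+ms$. Theorem 1 therefore also holds for the penalty $\nu\operatorname{tr}\Omega+(1-\nu)\|\Omega\|_1$ of [8], with $0\le\nu\le1$.

**Limitations.** Inequality (4) does not express a gain from sparsity. Section 5.1 shows that its natural support-restricted version is false at the tuning allowed in [1].

## 7. Conclusion

Under orthogonal design and Gaussian noise, the MTSIRL oracle inequality in the Frobenius norm follows from one comparison, with covariance $\hat\Omega+sI$, and one chi-square tail bound. The accompanying prediction bound is a direct consequence. Guarantees for the two components separately require hypotheses beyond those in [1].
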